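\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\textbf{How Many Innovators Does It Take?\\
Screening Products among Case-based Decision-makers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a social network of case-based individuals, as modeled by \citet{leung}, can spread superior products and reject inferior ones. An inferior product is worse than the incumbent for everyone, but meets the aspirations of all except a group of innovators. Fix the payoffs and the range of aspiration levels, and let the new product's similarity to the incumbent range over $(0,1-\delta]$. As $\delta\to0$, the least number of innovators with which an undirected network can do both in arbitrarily large markets is $\exp\exp\Theta(\delta^{-1}\ln\delta^{-1})$. The lower bound covers all weighted undirected networks, and it is matched by an unweighted network with degrees $O(1/\delta)$. If ties may be directed, the number is only $\Theta(1/\delta)$.
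\end{abstract}

\section{Introduction}

A society that learns by word of mouth can make two mistakes. It can pass over an innovation that is better than what it has, and it can settle on one that is worse. Policies that strengthen social ties are usually aimed at the first mistake. This paper studies how far any choice of network can remove the first mistake without causing the second.

I work in the model of \citet{leung}, which builds on the case-based decision theory of \citet{gs95,gs97}. Individuals add up past consumption experiences, their own and their neighbors', and measure them against an aspiration level. Those who are dissatisfied with the incumbent, whom I call innovators, try a new product at once. The others, whom I call followers, wait until they have seen enough of it. Leung assumes that the new product is superior and shows, for a class of networks, that stronger ties help it diffuse. After his Proposition~5 he suggests informally that better connection should also hold back bad products, so that the network helps tell the two kinds apart. I determine what it takes for a network to do this.

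The difficulty comes from the second characteristic that products have in this model, their similarity to the incumbent. A follower needs few reviews to try a familiar product, even a poor one, and many to try a radical product, even an excellent one. Innovators do react to quality: they stay with a superior product and turn away from an inferior one once they have seen enough of it. By then, however, their first trial is on the record, and no case is ever forgotten.

My first result is that, in an undirected network, this one trial does nearly all that permanent use would do. Suppose each follower's adoption threshold for an inferior product is at most a small fraction $\kappa$ of her threshold for a superior product. Then everyone reached by the superior product also tries the inferior one, and all but a number proportional to the innovators' ties stay with it forever. The only further restriction is that the total weight of these ties be below a bound that is doubly exponential in $\kappa^{-1}\ln\kappa^{-1}$.

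Second, I say that a network \emph{screens} if, for every similarity up to $1-\delta$, the superior product ends up with all followers and the inferior product with none. Holding payoffs and the range of aspirations fixed, I show that for small $\delta$ an undirected network with $N_1\le\exp(\delta^{-c/\delta})$ innovators can screen for at most $O(N_1^2)$ followers. With $\exp(\delta^{-C/\delta})$ innovators, an explicit network screens for any number of followers. Here $c$ and $C$ are constants, so the two bounds agree up to a constant factor in $\ln\ln N_1$.

Lastly, I show that the cost is due to reciprocity. When followers can read innovators' reviews without being read in return, of order $1/\delta$ innovators are necessary and sufficient.

Social learning by case-based agents was studied earlier by \citet{blonski} and, through simulations, by \citet{krause}. That local interaction can spread an inefficient action is well known from coordination games (\citealp{ellison}; \citealp{morris}), and my use of self-sustaining groups and of counting ties along an adoption order comes from the analysis of \citet{morris}. Bounds that hold on all networks are known for the waiting time under noisy best response (\citealp{arieli}), and temporary seeding has been studied for threshold rules without memory (\citealp{chang}; \citealp{spencer}). To my knowledge, none of this work bounds the resources that a network needs to separate products by quality. The question here depends on two features of Leung's model: memory is cumulative, and similarity varies independently of payoff.

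Section~2 sets up the model and Section~3 restates choices in terms of thresholds. Section~4 compares superior and inferior products on a given network. Section~5 gives the bounds on screening, and Section~6 concludes. All proofs are in the Appendix.

\section{Model Setup}

There are $N$ individuals and periods $t=0,1,2,\dots$. In each period every individual consumes either the incumbent product $p_c$ or a new product $p_n$. The model is that of \citet{leung} on a general network, except that the new product may be inferior.

\paragraph{Individuals} A case $(j,p,v)$ records that individual $j$ consumed $p$ and received $v$. With $C_t$ the list of all cases from periods $0,\dots,t-1$, individual $i$ evaluates product $p$ by
\begin{equation}\label{eq:U}
U_i^t(p)=\sum_{(j,p',v)\in C_t}s_{i,j}\,s_{p,p'}\,(v-H_i),
\end{equation}
where $H_i$ is her aspiration level. The \emph{network} is any matrix with $s_{i,j}\in[0,1]$ and $s_{i,i}=1$. It is \emph{undirected} if $s_{i,j}=s_{j,i}$ for all $i,j$. I write $s(i,S)=\sum_{j\in S}s_{i,j}$ and $d_i=\sum_j s_{i,j}$.

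The \emph{innovators} share the aspiration level $H_{N_1}$, and $N_1$ denotes both their set and their number. All others are \emph{followers}, with arbitrary aspiration levels in an interval $[H_{\min},H_{\max}]$.

\paragraph{Products} The incumbent pays $v_L$. A new product is a pair $(v,s_p)$. It pays $v$ to everyone, and $s_{p_n,p_c}=s_p\in(0,1)$, $s_{p_c,p_n}=0$, $s_{p_n,p_n}=s_{p_c,p_c}=1$. It is \emph{superior} if $v=v_H$ and \emph{inferior} if $v=v_B$.

\begin{assumption}\label{as:order}
$H_{\min}\le H_{\max}<v_B<v_L<H_{N_1}\le v_H$.
\end{assumption}

These six numbers are fixed throughout, and constants may depend on them but on nothing else. The inequalities that do not involve $v_B$ follow Leung. The inferior product is worse than the incumbent, yet acceptable to followers.

\paragraph{Cases and Timeline} Everyone consumes the incumbent in period~$0$. From period~$1$ on, individual $i$ consumes the new product in period $t$ if and only if $U_i^t(p_n)>U_i^t(p_c)$. She is \emph{locked in} if she consumes the new product in all sufficiently late periods. She \emph{rejects} it if she consumes it in only finitely many periods.

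For $\delta\in(0,1/2]$, a network \emph{screens at level $\delta$} if, for every $s_p\in(0,1-\delta]$, all followers are locked in when the new product is $(v_H,s_p)$, and all followers reject it when it is $(v_B,s_p)$.

\paragraph{Discussions} Two aspects of this definition deserve comment.
\begin{enumerate}
\item \textbf{One network for many products.} Each product is launched on its own against the incumbent. The network may be tailored to the payoffs, the aspiration levels and $\delta$, but not to the product that happens to arrive. A smaller $\delta$ means that it must cope with closer imitations of the incumbent.
\item \textbf{Only the long run counts.} Screening allows any finite delay and any finite number of mistakes, and it asks nothing of innovators. The lower bounds below therefore apply to more demanding criteria as well.
\end{enumerate}

\section{Adoption Dynamics}

For $t\ge1$, let $y_j(t)$ be the fraction of the periods $0,\dots,t-1$ in which $j$ consumed the new product. The share of the new product in the cases that $i$ observes is
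\[
Y_i(t)=\frac1{d_i}\sum_j s_{i,j}\,y_j(t).
\]

\begin{lemma}\label{lem:threshold}
Let $r_i=\frac{v-H_i}{v_L-H_i}$ and, when $r_i>0$, let $\theta_i=\frac{1-s_p}{1-s_p+r_i}$. In period $t\geq1$:
\begin{enumerate}
\item a follower consumes the new product if and only if $Y_i(t)>\theta_i$;
\item an innovator always consumes a superior product;
\item an innovator consumes an inferior product if and only if $Y_i(t)<\theta_i$. In particular, she does so in period~$1$.
\end{enumerate}
\end{lemma}

At equal similarity, an inferior product faces higher follower thresholds than a superior one. But its thresholds tend to zero as $s_p\to1$. Followers alone would therefore favor a familiar inferior product over a radical superior one. A network that screens has to exploit the behavior of innovators: it must pass on sustained use when thresholds are high, and absorb occasional use when thresholds are low.

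\section{Comparison of Superior and Inferior Products}\label{sec:compare}

Fix a network, a superior product $(v_H,s_p)$ and an inferior product $(v_B,s_p')$. Denote the followers' thresholds for them by $\theta_i$ and $\theta_i'$, and suppose that
\begin{equation}\label{eq:kappa}
\theta_i'\le\kappa\,\theta_i\quad\text{for every follower }i.
\end{equation}
For any $\kappa>0$ this holds once $s_p'$ is close enough to $1$. I consider two cases, each with an associated integer $D$:
\begin{equation}\label{eq:cases}
\text{(a) }\ \kappa=\tfrac1{256},\ \ D=100;\qquad
\text{(b) }\ \kappa\le10^{-8},\ \ D=\big\lceil\kappa^{-1/(1000\kappa)}\big\rceil .
\end{equation}
Case (a) gives a numerical statement and case (b) gives the rate of growth. The constants are not optimized.

Let $m_i=\theta_id_i$. Starting from $V_0=N_1$, define
\[
V_{\ell+1}=V_\ell\cup\{\text{followers } i:\ s(i,V_\ell)\ge m_i/2\}.
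\]
The \emph{depth} of $i$ is the least $\ell$ with $i\in V_\ell$. It counts the rounds of word of mouth that separate her from the innovators. The next Lemma says that a few dates suffice to find heavy past use of the inferior product by every follower up to depth $D$.

\begin{lemma}\label{lem:dates}
Suppose \eqref{eq:kappa} and \eqref{eq:cases} hold. The network may be directed. There is a set of at most $1/(256\kappa)$ dates such that, when the inferior product is launched, every follower of depth at most $D$ has $y_i(t)>1/8$ at one of these dates $t$.
\end{lemma}

The idea is to trace non-consumption back to its source. If a follower declines the product at $k$ dates, with $k$ well below $1/\kappa$, then by averaging a single neighbor of smaller depth has a low frequency of use at all $k$ dates. That neighbor must have declined the product shortly before each of them. The argument repeats, and the dates move earlier at each step. If one date can always be kept close to the launch, the trace never arrives at an innovator, which is impossible. The early date gets used up and has to be replaced from later ones. I do this with a schedule borrowed in spirit from the checkpointing methods for reversing a computation (\citealp{griewank}; \citealp{cj}).

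In an undirected network, heavy use at a common date turns into permanent use.

\begin{proposition}\label{prop:lock}
Suppose the network is undirected and \eqref{eq:kappa} and \eqref{eq:cases} hold. Let $A$ be the set of followers who ever consume the superior product. Let $J$ be the set of innovators who are not locked in to the inferior product, and let $W=\sum_{i\notin N_1}s(i,J)$. If $W\le2^D$, then every member of $A$ consumes the inferior product in some period. Moreover, the set $Z$ of members of $A$ who are not locked in to it satisfies
\[
\sum_{i\in Z}\theta_id_i\le2W\qquad\text{and}\qquad |Z|\le32\kappa W.
\]
\end{proposition}

The reason is that closely tied followers who are heavy users at the same date keep one another consuming forever. By Lemma~\ref{lem:dates} there are few dates, so those who escape lock-in can have only weak ties among themselves. Yet the superior product had to reach them through one another. With reciprocal ties, this forces their total weight to halve with each step away from the innovators, and they run out before depth $D$.

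Since $W\le N^2$, case (a) covers every undirected network with at most $2^{50}$ individuals. If all $d_i$ are equal, the first inequality gives $|Z|\le2N_1/\min_i\theta_i$. Hence, when innovators are rare, the inferior product permanently takes almost all of any large market that the superior product would take.

Stronger ties can thus be the cause of a bad product's success. If all ties between distinct individuals are scaled down enough, no follower ever tries either product. Restoring them produces the lock-in of Proposition~\ref{prop:lock}. This does not contradict the propositions of \citet{leung}, which concern superior products. It does show that the suggested reverse effect on bad products fails in general.

\section{Social Network and Screening}

I now let a planner choose the network. In this section $c$, $C$ and $\delta_0$ are suitable positive constants that depend only on the numbers in Assumption~\ref{as:order}.

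\subsection{Undirected Networks}

\begin{proposition}\label{prop:lower}
Let $\delta\le\delta_0$ and $N_1\le\exp(\delta^{-c/\delta})$. An undirected network that screens at level $\delta$ has at most $CN_1^2$ followers.
\end{proposition}

No bound on degrees is assumed. An innovator with very many ties to followers who reject the inferior product is so often reminded of the incumbent that she consumes the inferior product forever. She is then of no use for screening, and this bounds $W$.

One might expect that the restriction on $N_1$ could be dropped. The next Proposition shows that it cannot, and that its form is the right one.

\begin{proposition}\label{prop:upper}
Let $\delta\le\delta_0$ and $N_1\ge\exp(\delta^{-C/\delta})$. For every number of followers there is an undirected network that screens at level $\delta$, whatever their aspiration levels in $[H_{\min},H_{\max}]$. Its weights are $0$ or $1$, and $d_i\le C/\delta$ for all $i$.
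\end{proposition}

The innovators sit at the leaves of deep trees with $M=O(1/\delta)$ children per vertex. A superior product climbs the trees and stays. An inferior product climbs as a wave, so that each level consumes it for a while and then stops. The rest of the market hears only from gatekeepers, each of whom is tied to $M$ levels of one tree. These levels are so far apart that, when the wave reaches one of them, the cases from the lower ones have been diluted. A gatekeeper thus sees one neighbor's enthusiasm at a time and is never convinced. Comparing a signal with delayed copies of itself is a known way to detect persistence, for instance in gene regulation (\citealp{shenorr}). Here it is expensive because cumulative memory lengthens the wave at every level.

Let $N^*(\delta)$ be the least number of innovators with which undirected networks can screen at level $\delta$ for arbitrarily many followers. Propositions~\ref{prop:lower} and~\ref{prop:upper} give
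\[
\ln\ln N^*(\delta)=\Theta\!\left(\frac1\delta\ln\frac1\delta\right)\qquad\text{as }\delta\to0 .
\]

\subsection{Directed Networks}

\begin{proposition}\label{prop:directed}
Let $\delta\le\delta_0$ and allow the network to be directed.
\begin{enumerate}
\item A network that screens at level $\delta$ and has a follower must have $N_1\ge c/\delta$. If $N_1\ge C/\delta$, then for every number of followers some network screens at level $\delta$.
\item If a network screens at level $\delta$ and some follower never consumes $(v_B,1-\delta)$, then at least $\delta^{-c/\delta}$ followers consume it at some time. The network in part~1 can be chosen so that at most $\delta^{-C/\delta}$ followers ever consume an inferior product with $s_p\le1-\delta$.
\end{enumerate}
\end{proposition}

For part~1 it is enough to have a small panel of innovators who read one another's reviews and are read by everyone else. This gives a further argument for the platform policy of featuring early adopters that \citet{leung} discusses, provided that attention runs one way. Part~2 shows that if some followers are to be spared even a trial of the inferior product, a very large test market is needed in any network.

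\section{Conclusion}

Among case-based individuals, a network that carries radical improvements is also a good carrier of inferior products that resemble the incumbent. With reciprocal ties, separating the two in arbitrarily large markets takes a number of innovators that is doubly exponential in $\delta^{-1}\ln\delta^{-1}$. With one-way ties it takes of order $1/\delta$. These results assume deterministic payoffs, perfect memory and a one-period head start for the incumbent. How much the cost falls when old cases are discounted is a natural next question.

\appendix
\section{Proofs}

In the proofs, ``consumes'' refers to the new product, and an individual is \emph{idle} at date $t$ if she chooses the incumbent in period $t$. Everyone is idle at date $0$.

\subsection{Proof of Lemma~\ref{lem:threshold}}
\begin{proof}
By \eqref{eq:U},
\[
U_i^t(p_n)-U_i^t(p_c)=t\,d_i\Big[Y_i(t)(v-H_i)-\big(1-Y_i(t)\big)(1-s_p)(v_L-H_i)\Big].
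\]
For parts 1 and 3, divide by $v_L-H_i$, which is positive for followers and negative for innovators, and note that $r_i>0$ and $Y_i(1)=0$. In part 2 the bracket is positive because $v_H\ge H_{N_1}>v_L$ and $Y_i(t)<1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dates}}
\begin{proof}
All frequencies refer to the inferior product. By \eqref{eq:kappa} and Lemma~\ref{lem:threshold},
\begin{equation}\label{eq:suff}
\text{follower $i$ consumes at $t\geq1$ whenever }\sum_j s_{i,j}y_j(t)>\kappa m_i .
\end{equation}

In case (a), I claim that a follower of depth $\ell\le100$ consumes at all dates $\ell+1,\dots,127$. By induction, every member of $V_{\ell-1}$ has consumed by date $\ell$. So for $\ell<t\le127$ the sum in \eqref{eq:suff} is at least $m_i/(2t)>m_i/256$, which proves the claim. Hence $y_i(128)\ge27/128>1/8$, and the single date $128$ suffices.

For case (b), put
\[
R=\big\lfloor(2\kappa)^{-1/3}\big\rfloor,\qquad K=\big\lfloor1/(256\kappa)\big\rfloor-1,\qquad T(x)=2^xR^2 .
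\]
As $\kappa\le10^{-8}$, we have $R\ge368$, $2\kappa\le R^{-3}$, $R\ge\kappa^{-3/10}$ and $1/(300\kappa)\le K\le R^3$. In particular $D\le R^K$. I show that the $K+1$ dates $T(R^a)$, $0\le a\le K$, have the required property.

\medskip\noindent\emph{Step 1: finding an idle date.} Let $\hat t$ and $t$ be integers with $R^2\le\hat t\le t\le2\hat t$, and suppose $y=y_j(t)\le1/8$. Let $t'$ be the last idle date of $j$ strictly before $\hat t$. Then $\hat t-1-t'\le yt\le2y\hat t$, so $t'\ge\hat t(1-2y-R^{-2})$. Since $1-z\ge4^{-z}$ on $[0,1/2]$,
\begin{equation}\label{eq:idle}
t'\ge2^{-\xi}\,\hat t,\qquad\text{where }\ \xi=4y+2R^{-2}\le2/3 .
\end{equation}
I call $\xi$ the \emph{loss}.

\medskip\noindent\emph{Step 2: a schedule.} For $n\ge0$, let $\rho_a(n)$ be the element of $\{1,\dots,R^a\}$ congruent to $-n$ modulo $R^a$. The set of \emph{labels} at stage $n$ is
\[
G_n=\{R^a,\ \rho_a(n):\ 0\le a\le K\}.
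\]
Thus $G_0=\{1,R,\dots,R^K\}$, $1\in G_n$ and $|G_n|\le2K+1$. At most nine labels in $G_n$ are at most $R^4$, because $a>4$ and $\rho_a(n)\le R^4$ imply $\rho_a(n)=\rho_4(n)$.

Since $\rho_a(n+1)$ is either $\rho_a(n)-1$ or $R^a$, each $x\in G_{n+1}$ is a power of $R$ or has $x+1\in G_n$. Define the \emph{parent} of $x$ to be $x+1$ if $x+1\in G_n$, and $x$ otherwise. It lies in $G_n$. Each $x_n\in G_n$ then has a \emph{lineage} $x_0\ge x_1\ge\dots\ge x_n$, in which $x_l\in G_l$ is the parent of $x_{l+1}$. I claim that
\begin{equation}\label{eq:length}
n-u+1\le3Rx_u\qquad\text{for }0\le u\le n\le D .
\end{equation}
This is clear if $x_u=R^K$. Otherwise, after stage $u$ the label falls at most $x_u-1$ times. It can stay unchanged from stage $l$ to $l+1$ only if it equals some $R^a\le x_u$, so that $a<K$, and $R^a+1\notin G_l$. But $\rho_{a+1}(l)=R^a+1$ once in any $R^{a+1}$ consecutive stages. The label therefore stays unchanged at most $\sum_{a:R^a\le x_u}R^{a+1}\le2Rx_u$ times, and \eqref{eq:length} follows.

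\medskip\noindent\emph{Step 3: a random trace.} Suppose, for a contradiction, that a follower $i_0$ of depth at most $D$ has $y_{i_0}(T(x))\le1/8$ for all $x\in G_0$. I construct followers $i_0,i_1,\dots$ and, for each $x\in G_n$, an idle date $\tau_n(x)\le T(x)$ of $i_n$ and a loss $\xi_n(x)$. At stage $0$ these come from Step~1 with $j=i_0$ and $\hat t=t=T(x)$.

The construction stops at stage $n$ if $n=D$ or if some $\tau_n(x)<R^2$, and all later losses are then set to zero. Otherwise let $\ell$ be the depth of $i_n$, and draw $j\in V_{\ell-1}$ with probability proportional to $s_{i_n,j}$. As $i_n$ is idle at $\tau_n(x)$ and $s(i_n,V_{\ell-1})\ge m_{i_n}/2$, \eqref{eq:suff} gives $\mathbb E\,y_j(\tau_n(x))\le2\kappa$ for each $x\in G_n$. Consider the event that
\begin{equation}\label{eq:event}
\begin{aligned}
y_j(\tau_n(x))&\le1/8&&\text{for all }x\in G_n,\\
y_j(\tau_n(x))&<1/(2R^2)&&\text{for all }x\in G_n\text{ with }x\le R^4 .
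\end{aligned}
\end{equation}
By Markov's inequality it fails with probability at most
\[
16\kappa(2K+1)+36\kappa R^2\le\tfrac18+\tfrac{18}R\le\tfrac12 .
\]
Let $i_{n+1}$ be drawn as $j$, conditionally on \eqref{eq:event}. Given the past, each $y_{i_{n+1}}(\tau_n(x))$ then has mean at most $4\kappa$.

An innovator consumes at date $1$, and $2\le\tau_n(1)\le2R^2$, so she violates \eqref{eq:event} at $x=1$. Hence $i_{n+1}$ is a follower, and her depth is smaller than that of $i_n$.

For $x\in G_{n+1}$ with parent $x'$, apply Step~1 to $i_{n+1}$ with $t=\tau_n(x')$ and $\hat t=\min\{t,T(x)\}$. This is allowed by \eqref{eq:event} and because $t\le T(x')\le2T(x)$. It defines $\tau_{n+1}(x)$ and $\xi_{n+1}(x)$, with
\begin{equation}\label{eq:recursion}
\tau_{n+1}(x)\ge2^{-\xi_{n+1}(x)}\min\{\tau_n(x'),T(x)\}.
\end{equation}
Given the past, $\xi_{n+1}(x)$ has mean at most $16\kappa+2R^{-2}\le3R^{-2}$. If $x'\le R^4$, it is at most $4R^{-2}$ with certainty.

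\medskip\noindent\emph{Step 4: the losses can be kept small.} I show that, with positive probability,
\begin{equation}\label{eq:budget}
X:=\sum_{l=\max\{u,1\}}^n\xi_l(x_l)\le\frac{x_u}3
\end{equation}
holds simultaneously for all $0\le u\le n\le D$ and all lineages $x_0,\dots,x_n$. Lineages are not random, and by \eqref{eq:length} the sum has at most $3Rx_u$ terms.

If $x_u<R^4$, all parents involved are at most $R^4$. Then $X\le12x_u/R\le x_u/3$ with certainty.

If $x_u\ge R^4$, use $\exp(\xi)\le1+2\xi$ on $[0,1]$ and condition successively. This gives $\mathbb E\exp(X)\le\exp(6R^{-2}\cdot3Rx_u)$, and therefore
\[
\Pr(X>x_u/3)\le\exp\Big(\frac{18x_u}R-\frac{x_u}3\Big)\le\exp(-R^4/4).
\]
The number of choices of $(u,n,x_n)$ is at most
\[
(R^K+1)^2(2K+1)\le R^{3K}\le\exp(3R^3\ln R)<\exp(R^4/4).
\]
A union bound proves the claim.

Fix an outcome in which \eqref{eq:budget} always holds. Suppose stage $n$ is reached, and take $x_n\in G_n$. Iterating \eqref{eq:recursion} along its lineage, and using \eqref{eq:idle} at stage $0$, we get
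\[
\log_2\frac{\tau_n(x_n)}{R^2}\ \ge\ \min_{0\le u\le n}\Big[x_u-\sum_{l=u}^n\xi_l(x_l)\Big]\ \ge\ 0 .
\]
The last inequality follows from \eqref{eq:budget} and $\xi_0(x_0)\le2/3\le2x_0/3$. So the construction reaches stage $D$. It yields $D+1$ followers with strictly decreasing depths in $\{1,\dots,D\}$, which is impossible.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lock}}
\begin{proof}
Order $A$ by the date of first consumption of the superior product, breaking ties arbitrarily, and write $j\prec i$ if $j$ comes earlier. Lemma~\ref{lem:threshold}, applied at that date, gives
\begin{equation}\label{eq:order}
s\big(i,\ N_1\cup\{j\in A:j\prec i\}\big)>m_i\qquad\text{for }i\in A .
\end{equation}
From here on, consumption refers to the inferior product. Those who are locked in have $y_j(t)\to1$. By \eqref{eq:suff}, a follower who is not locked in thus places weight at most $\kappa m_i$ on them. Together with \eqref{eq:order}, this yields
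\begin{equation}\label{eq:orderZ}
s\big(i,\ J\cup\{j\in Z:j\prec i\}\big)\ge\tfrac34m_i\qquad\text{for }i\in Z .
\end{equation}
For a set $S$ of followers, let $m(S)=\sum_{i\in S}m_i$. Let $w(S)$ be the sum of $s_{i,j}$ over unordered pairs of distinct members of $S$, which is well defined because the network is undirected.

\medskip\noindent\emph{Step 1: those who escape lock-in are weakly tied.} I claim that
\begin{equation}\label{eq:sparse}
w(S)\le\tfrac18m(S)\ \text{ for all }S\subseteq Z\cap V_D,\qquad m_i\ge\tfrac1{16\kappa}\ \text{ for all }i\in Z\cap V_D .
\end{equation}
Let $t_1,\dots,t_k$ be the dates of Lemma~\ref{lem:dates}, so that $k\kappa\le1/256$. Put
\[
E_a=\{j:y_j(t_a)>1/8\},\qquad F_a=\{j:y_j(2t_a)\ge1/16\}.
\]
The sets $E_a$ cover $Z\cap V_D$. Members of $E_a$ have $y_j(t)\ge1/16$ for $t_a\le t\le2t_a$, so $E_a\subseteq F_a$. By \eqref{eq:suff}, a follower with $s(i,E_a)>16\kappa m_i$ consumes at all dates $t_a,\dots,2t_a-1$, and so belongs to $F_a$. Hence
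\begin{equation}\label{eq:outside}
s(i,E_a)\le16\kappa m_i\qquad\text{for every follower }i\notin F_a .
\end{equation}

Next, every nonempty $S'\subseteq Z\cap F_a$ has a member with $s(i,S')\le16\kappa m_i$. If not, all members of $S'$ would consume at date $2t_a$ by \eqref{eq:suff}. Their frequencies would remain at least $1/16$, and by induction they would consume forever, contrary to $S'\subseteq Z$. Taking $S'=\{i\}$ and using $s_{i,i}=1$ gives the second part of \eqref{eq:sparse}. Removing such members one at a time gives $w(S\cap F_a)\le16\kappa\,m(S)$.

For each pair $\{i,j\}\subseteq S$, choose $a$ with $j\in E_a$. Either the pair lies in $F_a$, or $i\notin F_a$. For a given $a$, pairs of the first kind weigh at most $16\kappa\,m(S)$ in total, and by \eqref{eq:outside} so do pairs of the second kind. Thus $w(S)\le32k\kappa\,m(S)\le m(S)/8$.

\medskip\noindent\emph{Step 2: they run out before depth $D$.} Let $S$ be the longest initial segment of $(Z,\prec)$ contained in $V_D$. Summing \eqref{eq:orderZ} over $S$ gives
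\[
\tfrac34m(S)\le W+w(S)\le W+\tfrac18m(S),
\]
so $m(S)\le2W$.

Let $S_\ell=S\setminus V_{\ell-1}$, so that $S_1=S$. A member $i$ of $S_{\ell+1}$ has $s(i,V_{\ell-1})<m_i/2$. Since $J\subseteq V_{\ell-1}$, \eqref{eq:orderZ} shows that she places weight at least $m_i/4$ on earlier members of $S_\ell$. Hence
\[
\tfrac14m(S_{\ell+1})\le w(S_\ell)\le\tfrac18m(S_\ell).
\]
It follows that $m(S_D)\le2^{1-D}\cdot2W\le4$. But every member of $S$ has $m_i\ge16$ by \eqref{eq:sparse}. So $S_D$ is empty, that is, $S\subseteq V_{D-1}$.

If $S\ne Z$, the next member of $Z$ would lie in $V_D$ by \eqref{eq:orderZ}, contradicting the choice of $S$. Therefore $Z=S$. This gives $m(Z)\le2W$ and, by \eqref{eq:sparse}, $|Z|\le32\kappa W$. Finally, members of $Z$ consume at some date by Lemma~\ref{lem:dates}, and the other members of $A$ are locked in.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}
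\begin{proof}
Compare the products $(v_H,1/2)$ and $(v_B,1-\delta)$. By Lemma~\ref{lem:threshold}, every follower has
\[
\theta_i\ge\Big(1+2\,\frac{v_H-H_{\max}}{v_L-H_{\max}}\Big)^{-1},\qquad
\theta_i'\le\delta\,\frac{v_L-H_{\max}}{v_B-H_{\max}} .
\]
So \eqref{eq:kappa} holds with $\kappa=b\delta$ for a constant $b$, and case (b) of \eqref{eq:cases} applies for small $\delta$. Since the network screens, both $A$ and $Z$ are the set of all followers.

Let $\lambda=\frac{H_{N_1}-v_B}{H_{N_1}-v_L}>1$. The innovators' threshold for the inferior product is $\delta/(\delta+\lambda)\ge\delta/(1+\lambda)$. All followers reject this product, so an innovator $j$ has $\limsup_tY_j(t)\le N_1/d_j$. If $d_j>(1+\lambda)N_1/\delta$, she is locked in by part~3 of Lemma~\ref{lem:threshold}. As the network is undirected,
\[
W\le\sum_{j\in J}d_j\le(1+\lambda)N_1^2/\delta .
\]
Take $c\le1/(2000b)$. For small $\delta$,
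\[
\log_2W\le3\delta^{-c/\delta}+\log_2\frac{1+\lambda}\delta\le(b\delta)^{-1/(1000b\delta)}\le D .
\]
By Proposition~\ref{prop:lock}, the number of followers is at most $32\kappa W\le32b(1+\lambda)N_1^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}
\begin{proof}
For any superior product, the followers' thresholds are below
\[
\bar\theta=\Big(1+\frac{v_H-H_{\min}}{v_L-H_{\min}}\Big)^{-1}<\frac12 .
\]
With $\lambda$ as in the previous proof, let $\gamma=\frac{\lambda-1}{\lambda+1}$ and
\[
M=\Big\lceil\max\Big\{\frac{10}{\gamma\delta},\ \frac1{1-2\bar\theta}\Big\}\Big\rceil,\qquad
P=\Big\lceil\frac4\delta\ln M\Big\rceil,\qquad h=P^M .
\]

\noindent\emph{The network.} All ties have weight $1$. Take $M$ disjoint complete $M$-ary trees of height $h$. The leaves, at height $0$, are innovators, and leaves with the same parent are tied to one another. Any further innovators are isolated. All other tree vertices are followers.

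In each tree, mark one vertex at each of the heights $P,P^2,\dots,P^M$, and tie these $M$ vertices to a new follower, the tree's \emph{gatekeeper}. The gatekeepers form a block $Q_0$. Add blocks $Q_1,Q_2,\dots$ of $M$ followers each, and tie every member of a block to every member of the next block.

List the followers in the trees by increasing height, followed by $Q_0,Q_1,\dots$, and keep only the first $N-N_1$. Every follower who is kept has $M$ \emph{sources}, all of whom are kept: her children, her marked vertices, or the previous block. A follower in a tree has $d_i\le M+3$, and everyone has $d_i\le2M+1$. The construction needs $M^{h+1}$ innovators. Since $M=O(1/\delta)$, this is at most $\exp(\delta^{-C/\delta})$.

\medskip\noindent\emph{Step 1: superior products.} Innovators always consume. If all sources of a follower $i$ are locked in, then $\liminf_tY_i(t)\ge M/(2M+1)>\bar\theta$, so she is locked in too. By induction along the list, all followers are.

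\medskip\noindent\emph{Step 2: an inferior product leaves the trees.} Fix $(v_B,s_p)$ with $s_p\le1-\delta$, and let $\phi=\frac{1-s_p}{2-s_p}\ge\delta/2$. Followers have $r_i<1$, so their thresholds exceed $\phi$. The innovators' threshold is $\frac{1-s_p}{1-s_p+\lambda}\le(1-\gamma)\phi$. Also $5/M\le\gamma\phi$.

Leaves with the same parent have identical rows in the network, so they act alike and share a frequency $y(t)$. They observe $Y(t)\ge y(t)M/(M+1)$, and hence consume at $t$ only if $y(t)<(1-\gamma)\phi+1/M$. Applying this at their last date of consumption before $t$, if there is one, gives
\[
y(t)\le(1-\gamma)\phi+1/M+1/t\qquad\text{for all }t\geq 1 .
\]
I claim that a follower at height $\ell$ is idle at all dates $t\ge M^\ell$. Individuals other than her children contribute at most $3/M$ to $Y_i(t)$. For $\ell=1$ and $t\ge M$, this gives $Y_i(t)\le(1-\gamma)\phi+5/M\le\phi$. For $\ell\ge2$ and $t\ge M^\ell$, her children have frequencies at most $M^{\ell-1}/t\le1/M$ by induction, so $Y_i(t)\le4/M\le\phi$. This proves the claim.

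\medskip\noindent\emph{Step 3: it never enters the blocks.} Suppose otherwise, and let $t^*$ be the first date at which a member $g$ of a block consumes. She must have observed an earlier case of the new product, so she is a gatekeeper.

Let $a_\ell$ be the first date at which a tree vertex of height at least $\ell$ consumes, so that $a_0=1$. Suppose $\ell\ge1$ and $a_\ell<t^*$, and let $i$ be such a vertex consuming at $a_\ell$. All cases of the new product that she observes come from tree vertices of height at least $\ell-1$, and so date from $a_{\ell-1}$ or later. Hence
\[
\delta/2<Y_i(a_\ell)\le1-a_{\ell-1}/a_\ell .
\]
By induction, $a_\ell\ge\exp(\ell\delta/2)$ whenever $a_\ell<t^*$.

Let $P^q$ be the greatest height of a source of $g$ who has consumed before $t^*$. If $q\ge2$, then
\[
t^*>\exp(P^q\delta/2)\ge M^{2P^{q-1}}\ge M\cdot M^{P^{q-1}} ,
\]
so by Step~2 each lower source has frequency at most $1/M$ at $t^*$. Higher sources and all block members have frequency zero. Whatever $q$ is, the frequencies that $g$ observes thus sum to at most $2$. So $Y_g(t^*)\le2/M\le\phi$, a contradiction.

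By Steps 2 and 3, every follower rejects the inferior product.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:directed}}
\begin{proof}
For the lower bounds, take the two products and $\kappa=b\delta$ from the proof of Proposition~\ref{prop:lower}. Neither \eqref{eq:suff} nor \eqref{eq:order} requires an undirected network.

For part~1, let $i$ be the first member of $A$. By \eqref{eq:order}, $m_i<s(i,N_1)\le N_1$. Under the inferior product all innovators have $y_j(2)=1/2$, so $i$ consumes at date $2$ by \eqref{eq:suff}, and $y_i(3)\ge1/3$. If $\kappa N_1\le1/3$, then $s_{i,i}y_i(3)>\kappa m_i$. Her own cases then keep her consuming forever, contrary to screening. Hence $N_1>1/(3b\delta)$.

For part~2, \eqref{eq:order} shows by induction that every follower has finite depth. By Lemma~\ref{lem:dates}, one who never consumes the inferior product has depth greater than $D$. Each of the depths $1,\dots,D$ then occurs, since the sequence $(V_\ell)$ is constant once two consecutive terms agree. By Lemma~\ref{lem:dates} again, at least $D\ge\delta^{-c/\delta}$ followers consume it.

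For the upper bounds, take $M$, $P$ and $h$ from the proof of Proposition~\ref{prop:upper}. Let $M$ innovators place weight $1$ on one another and on nobody else, and isolate any other innovators. For part~1, make these $M$ innovators the sources of every follower, who places weight $1$ on them and on herself only. Step~1 and the case $\ell=1$ of Step~2 of that proof show that the network screens.

For part~2, call these innovators layer $0$, and fill layers $1,\dots,h$ in turn with $M$ followers each, for as long as there are followers. The sources of a member of layer $\ell$ are the members of layer $\ell-1$. Every remaining follower is a gatekeeper, whose sources are one member of each of the layers $P,P^2,\dots,P^M$. Followers again place weight $1$ on their sources and on themselves only. Steps 1--3 of that proof apply with layers in place of heights. So the network screens and no gatekeeper ever consumes an inferior product with $s_p\le1-\delta$. At most $Mh\le\delta^{-C/\delta}$ followers are not gatekeepers.
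\end{proof}

\end{document}
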